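\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{An elementary proof for the averaging of kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chernova, Lavancier and
Rochet on the oracle efficiency of averaged kernel estimators. It uses only second
moments and Fubini's theorem, and it requires less of the kernel and of the
bandwidths. The invertibility assumption is taken in the asymptotic sense in which
the original proof uses it. We show that the theorem is false if invertibility is
merely assumed for each sample size.
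\end{abstract}

\section{Introduction}

A kernel density estimator depends on a bandwidth, and the usual rules for choosing
it from the data seldom agree. Instead of selecting one rule, one may combine the
estimators that they produce.

Rigollet and Tsybakov \cite{RT07} compute such a combination by splitting the
sample. Building on \cite{LR16}, Chernova, Lavancier and Rochet \cite{CLR20} avoid
the split by minimizing an asymptotic expression of the integrated square error.
Their Theorem~3.1 states that the resulting error is equivalent to that of the best
combination. The difficulty is to justify the asymptotic expression for bandwidths
that depend on the data. For this they rely on the limit theorems of \cite{Hal82},
based on a strong approximation of the empirical process, and on a bound from
\cite{HM87} for the derivative of the error, uniform in the bandwidth. Uniform
results of this kind, see also \cite{MH86}, are classically proved by bounding
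moments of high order over a fine grid of bandwidths.

This note replaces these tools by one observation. A smooth symmetric kernel is a
signed mixture of uniform kernels, and changing the bandwidth only changes the
mixing weights. It is therefore enough to control the uniform kernels \emph{on
average} over deterministic widths, which takes a variance computation and Fubini's
theorem. This is done in Section~\ref{sec:facts}, and the theorem follows in a few
lines in Section~\ref{sec:average}.

One assumption must be made precise. The statement in \cite{CLR20} asks that the
Gram matrix $\Sigma$ of the errors be invertible, while the proof uses
$\Sigma^{-1}=O_p(n^{4/5})$. We prove the theorem with this meaning of
invertibility. The rest of the note, on which that proof does not depend, examines
the literal reading, where $\Sigma$ is only invertible for each $n$. We show that
the theorem is then true for two estimators, for deterministic bandwidths and for
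smooth enough kernels, but false in general (Section~\ref{sec:example}).

\section{Some facts on the integrated square error}\label{sec:facts}

The observations $X_1,\dots,X_n$ are independent with common density $f$ on
$\mathbb R$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and
inner product of $L^2(\mathbb R)$, and we set $K_h(u)=h^{-1}K(u/h)$,
$\hat f_h(x)=n^{-1}\sum_j K_h(X_j-x)$ and $\ISE(\hat f)=\|\hat f-f\|^2$. The kernel
and the density satisfy
\begin{equation}\tag{\textbf{H}$_K$}\label{HK}
\text{$K$ is a symmetric density of class $C^1$ with compact support,}
\end{equation}
\begin{equation}\tag{\textbf{H}$_f$}\label{Hf}
\text{$f$ is bounded and of class $C^2$, and } \gamma:=\|f''\|^2<\infty .
\end{equation}
The bandwidths $h_1,\dots,h_k$, with $k$ fixed, may depend on the data in any way,
provided that for some constants $0<a<a'$,
\begin{equation}\tag{\textbf{H}$_h$}\label{Hh}
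\mathbb P\big(a\le n^{1/5}h_i\le a' \text{ for all } i\big)\to1 .
\end{equation}
These conditions are implied by those of \cite{CLR20}, where $K$ is of class $C^2$
and $h_i-h_i^*=o_p(n^{-2/5})$ for some deterministic $h_i^*\asymp n^{-1/5}$. With
$c_K=\int u^2K(u)du$, define\footnote{The formula printed in \cite{CLR20} for
$A_{ij}$ omits the factor $(h_ih_j)^{-1}$, which is needed for agreement with
equation (1) of that paper.}
$$ \Sigma_{ij}=\langle \hat f_{h_i}-f,\hat f_{h_j}-f\rangle,\qquad
A_{ij}=\frac1n\langle K_{h_i},K_{h_j}\rangle,\qquad
B_{ij}=\frac14h_i^2h_j^2c_K^2 .$$

We work at the deterministic scale $b=n^{-1/5}$ and view $\hat f_{h_i}$ as an
estimator with bandwidth $b$ and kernel $K_{c_i}$, where $c_i=h_i/b$. Fix $R$ such
that $K_c$ vanishes outside $[-R,R]$ for all $c\le a'$, and let $\mathcal H$ be the
space of even square integrable functions vanishing outside $[-R,R]$. For
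$L,M\in\mathcal H$, put $\mu(L)=\frac12\int u^2L(u)du$ and
\begin{align*}
T_nL(x)&=b^{-2}\Big(\frac1n\sum_{j=1}^nL_b(X_j-x)-f(x)\int L\Big),\\
D_n(L,M)&=\langle T_nL,T_nM\rangle-\langle L,M\rangle-\gamma\,\mu(L)\mu(M).
\end{align*}
For each sample, $D_n$ is a continuous symmetric bilinear form on $\mathcal H$. On
the event in \eqref{Hh}, a change of variables gives
\begin{equation}\label{eq:link}
n^{4/5}(\Sigma-A-\gamma B)_{ij}=D_n(K_{c_i},K_{c_j}).
\end{equation}

\begin{proposition}\label{prop:expansion}
Under \eqref{HK}, \eqref{Hf} and \eqref{Hh}, we have
$\Sigma=A+\gamma B+o_p(n^{-4/5})$.
\end{proposition}

\begin{proof}
\emph{Deterministic kernels.} We first find a sequence $\delta_n\to0$ such that
\begin{equation}\label{eq:fixed}
\E|D_n(L,M)|\le\delta_n\|L\|\,\|M\|\qquad\text{for all } L,M\in\mathcal H .
\end{equation}
By polarization and homogeneity, we may take $M=L$ and $\|L\|=1$. Then
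$\int|L|\le\sqrt{2R}$, and the bounds below are uniform in $L$. Let
$Y_j(x)=b^{1/2}L_b(X_j-x)$. This function has norm one and vanishes for
$|x-X_j|>Rb$, and its mean $b^{1/2}\int L(u)f(\cdot+bu)du$ has norm $O(\sqrt b)$.
With $Z_j=Y_j-\E Y_j$, we have
$$T_nL=\beta+S,\qquad \beta=\E\,T_nL,\qquad S=n^{-1/2}\sum_{j=1}^nZ_j .$$
Since $L$ is even, Taylor's formula gives
$$\beta=\int_{-R}^R\int_0^1u^2L(u)(1-t)f''(\cdot+tbu)\,dt\,du .$$
Translations are continuous in $L^2$, so $\|\beta-\mu(L)f''\|\to0$ and
$\|\beta\|^2=\gamma\mu(L)^2+o(1)$. Next, by independence and the Cauchy--Schwarz
inequality,
$$\E\langle\beta,S\rangle^2\le\E\langle\beta,Y_1\rangle^2
\le\E\int_{|x-X_1|\le Rb}\beta(x)^2dx\le2Rb\,\|f\|_\infty\|\beta\|^2=O(b).$$
Finally, $\langle Z_i,Z_j\rangle=\langle Y_i,Y_j\rangle+O(\sqrt b)$ for every
sample. Thus $\|Z_j\|^2=1+O(\sqrt b)$, and $\E\langle Z_i,Z_j\rangle^2=O(b)$ for
$i\ne j$ because $|\langle Y_i,Y_j\rangle|\le\mathbf 1_{\{|X_i-X_j|\le2Rb\}}$. The
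variables $\langle Z_i,Z_j\rangle$, $i<j$, are orthogonal: in a product of two of
them some $Z_l$ occurs only once, and it is centered and independent of the others.
Hence the last term in
$$\|S\|^2=\frac1n\sum_j\|Z_j\|^2+\frac2n\sum_{i<j}\langle Z_i,Z_j\rangle$$
has second moment $O(b)$, so that $\E\big|\|S\|^2-1\big|=O(\sqrt b)$. Expanding
$\|\beta+S\|^2$ now gives \eqref{eq:fixed}.

\emph{Data-driven kernels.} Let $I_r$ be the indicator of $[-r,r]$. Any
$L\in\mathcal H$ of class $C^1$ can be written $L=-\int_0^RL'(r)I_r\,dr$. By
bilinearity, for every sample and all such $L$ and $M$ at once,
\begin{equation}\label{eq:uniform}
|D_n(L,M)|\le\varepsilon_n\|L'\|_\infty\|M'\|_\infty,\qquad
\varepsilon_n:=\int_0^R\!\!\int_0^R|D_n(I_r,I_s)|\,dr\,ds .
\end{equation}
By Fubini's theorem and \eqref{eq:fixed}, $\E\varepsilon_n\le2R^3\delta_n\to0$.
Since $\|K_c'\|_\infty\le a^{-2}\|K'\|_\infty$ for $c\ge a$, the result follows
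from \eqref{eq:link}.
\end{proof}

Under its stronger assumptions, this expansion is Proposition~2.1 of \cite{CLR20}.
The first step above is the standard decomposition of the error into a bias, a
linear term and a degenerate $U$-statistic, as in \cite{Hal84}. The formula used in
the second step is the signed form of Khinchine's representation of a unimodal
density as a mixture of uniform ones \cite{Khi38}, and its use is akin to the
integration by parts in \cite{Nad65}. Here it removes the need for a grid, for
moments of high order and for the reference bandwidths $h_i^*$.

\section{The average estimator}\label{sec:average}

For $\lambda\in\mathbb R^k$ with $\lambda^\top\mathbf 1=1$, the estimator
$\hat f_\lambda=\sum_i\lambda_i\hat f_{h_i}$ has error
$\ISE(\hat f_\lambda)=\lambda^\top\Sigma\lambda$. Let $\hat\gamma$ be an estimator
of $\gamma$ and $\widehat\Sigma=A+\hat\gamma B$. The oracle
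$\hat f^*=\hat f_{\lambda^*}$ and the average estimator
$\hat f_{AV}=\hat f_{\hat\lambda}$ of \cite{CLR20} are given by
$$\lambda^*=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad
\hat\lambda=\frac{\widehat\Sigma^{-1}\mathbf 1}
{\mathbf 1^\top\widehat\Sigma^{-1}\mathbf 1}.$$
When the matrices are positive definite, these vectors minimize
$\lambda^\top\Sigma\lambda$ and $\lambda^\top\widehat\Sigma\lambda$ respectively,
subject to $\lambda^\top\mathbf 1=1$.

\begin{theorem}\label{th:main}
Assume \eqref{HK}, \eqref{Hf}, \eqref{Hh} and $\hat\gamma-\gamma=o_p(1)$. If
$\Sigma$ is invertible, with $\Sigma^{-1}=O_p(n^{4/5})$, then
$$\ISE(\hat f_{AV})=\ISE(\hat f^*)\big(1+o_p(1)\big).$$
\end{theorem}

\begin{proof}
Since $B=O_p(n^{-4/5})$, Proposition~\ref{prop:expansion} gives
$\Sigma-\widehat\Sigma=o_p(n^{-4/5})$. With $|||\cdot|||$ the operator norm,
\begin{equation}\label{eq:rho}
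\rho:=\sup_{\lambda\ne0}
\frac{|\lambda^\top(\Sigma-\widehat\Sigma)\lambda|}{\lambda^\top\Sigma\lambda}
\le|||\Sigma-\widehat\Sigma|||\;|||\Sigma^{-1}|||=o_p(1).
\end{equation}
We end with the usual comparison of minimizers, as in \cite{LR16,CLR20}. If
$\rho<1$, then $\widehat\Sigma$ is positive definite and
$$(1-\rho)\ISE(\hat f_{AV})\le\hat\lambda^\top\widehat\Sigma\hat\lambda
\le\lambda^{*\top}\widehat\Sigma\lambda^*\le(1+\rho)\ISE(\hat f^*),$$
while $\ISE(\hat f^*)\le\ISE(\hat f_{AV})$ by definition of the oracle.
\end{proof}

\begin{remark}
The bound on $\Sigma^{-1}$ is what the proof in \cite{CLR20} uses to pass from
$B=O_p(n^{-4/5})$ and $C:=\Sigma-A-\gamma B=o_p(n^{-4/5})$ to $B\Sigma^{-1}=O_p(1)$
and $C\Sigma^{-1}=o_p(1)$. Section~4 of that paper likewise treats an asymptotically
degenerate $\Sigma$ as non-invertible. The bound holds as soon as the $c_i$ stay a
fixed distance apart. Indeed, $B$ is non-negative definite, and $n^{4/5}A$ is the
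Gram matrix of the $K_{c_i}$. This matrix is continuous in the $c_i$, and positive
definite when they are distinct since the supports then have distinct endpoints.
\end{remark}

The same proof applies if both minimizations are restricted to a non-empty closed
subset of $\{\lambda:\lambda^\top\mathbf 1=1\}$, as in convex averaging.

The next proposition goes beyond Theorem~\ref{th:main} by letting the bandwidths
merge.

\begin{proposition}\label{prop:merge}
In Theorem~\ref{th:main}, the bound $\Sigma^{-1}=O_p(n^{4/5})$ can be dropped in
each of the following cases:
\begin{enumerate}
\item[(i)] the bandwidths are deterministic;
\item[(ii)] $K$ is of class $C^p$ and, for some $\eta>0$, with probability tending
to one no interval of length $\eta$ contains more than $p$ of the $c_i$.
\end{enumerate}
In particular, it can be dropped whenever $K$ is of class $C^k$.
\end{proposition}

\begin{proof}
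Let $V$ be the span of the $K_{c_i}$ and
$\omega=\sup\{|D_n(L,L)|:L\in V,\ \|L\|=1\}$. For $L=\sum_i\lambda_iK_{c_i}$,
identity \eqref{eq:link} and the bound $\mu(L)^2\le R^5\|L\|^2$ give
\begin{align*}
n^{4/5}\lambda^\top\Sigma\lambda&\ge(1-\omega)\|L\|^2,\\
n^{4/5}|\lambda^\top(\Sigma-\widehat\Sigma)\lambda|
&\le(\omega+R^5|\hat\gamma-\gamma|)\|L\|^2 .
\end{align*}
So it suffices to show $\omega=o_p(1)$, which yields $\rho=o_p(1)$ for the quantity
defined in \eqref{eq:rho}. In case (i), applying \eqref{eq:fixed} to an orthonormal
basis of $V$ gives $\E\omega\le k^2\delta_n$.

In case (ii), by \eqref{eq:uniform}, it suffices to bound $\|L'\|_\infty/\|L\|$ on
$V$, uniformly over the distinct $c_1,\dots,c_k\in[a,a']$ satisfying the spacing
condition. Suppose that the ratio tends to infinity along a sequence of such
vectors, which we may assume convergent. Group the $c_i$ according to their limit.
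In a group of size $q\le p$ with limit $c$, replace the $K_{c_i}$ by their divided
differences, with respect to the scale, of orders $j=0,\dots,q-1$. This does not
change $V$. The new functions converge uniformly, together with their first
derivatives, to the $\partial_c^jK_c/j!$. These limits are linearly independent, as
one sees by letting $z\to\infty$ in
$$\int|u|^z\,\partial_c^jK_c(u)\,du=z(z-1)\cdots(z-j+1)\,c^{z-j}\int|u|^zK(u)\,du .$$
Thus the new bases have bounded derivatives and their Gram matrices have an
invertible limit. The ratio stays bounded, a contradiction.
\end{proof}

\section{A counterexample}\label{sec:example}

For the $C^2$ kernels of \cite{CLR20}, Proposition~\ref{prop:merge} shows that
invertibility for each $n$ is enough when $k\le2$. It is not enough when $k=3$.
Three nearly equal bandwidths bring $K''$ into the average. This function may
oscillate very fast, and a data-driven bandwidth can put the oscillations of the $n$
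summands in phase.

\begin{proposition}
Let $f$ be a compactly supported $C^\infty$ density, scaled so that $\gamma=15$.
There exist a $C^2$ kernel satisfying \eqref{HK}, three bandwidths
$h_i=n^{-1/5}+O_p(n^{-1})$ and a consistent $\hat\gamma$ such that $\Sigma$ and
$\widehat\Sigma$ are invertible for all $n\ge2$, and
$\ISE(\hat f_{AV})/\ISE(\hat f^*)\to\infty$ in probability.
\end{proposition}

\begin{proof}
Write $\F L(t)=\int e^{itu}L(u)du$, which is $O(1/|t|)$ if $L$ is Lipschitz with
compact support, and let $\varphi_n(s)=n^{-1}\sum_je^{isX_j}$.

\emph{The first bandwidth.} Trigonometric polynomials are almost periodic
\cite{Boh47}. As $\varphi_n(0)=1$, for each sample there is thus an $\ell<\infty$
such that every interval of length $\ell$ contains a point where
$|\varphi_n|\ge1/2$. Let $s_n(t)$ be the first such point in $[tn^{1/5},\infty)$.
For fixed $n$, we have $t/s_n(t)\to n^{-1/5}$ as $t\to\infty$. We can therefore
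choose deterministic numbers $t_1\ge2$ and $t_{m+1}\ge2t_m$ such that
$$\mathbb P\big(|t_m/s_n(t_m)-n^{-1/5}|>1/n\big)\le1/n
\qquad\text{for all } n\le2^m .$$
From now on, $m=\lceil\log_2n\rceil$, $s=s_n(t_m)$ and $h_1=t_m/s$. Note that
$s\ge t_m\ge n$. We take $\hat\gamma=15/(nh_1^5)$, which is consistent.

\emph{The kernel.} Let $Q(L)=\|L\|^2+15\mu(L)^2$. Given three linearly independent
functions in $L^2[-1,1]$ whose vector of integrals $v$ is non-zero, call
\emph{optimum} their combination of integral one that minimizes $Q$. Its
coefficients are $G^{-1}v/(v^\top G^{-1}v)$, where $G$ is the matrix of $Q$, so they
depend continuously on the three functions.

For $K_0(u)=\frac{35}{32}(1-u^2)_+^3$, the functions $K_0,uK_0',u^2K_0''$ span the
same space as the $(1-u^2)_+^j$, $j=1,2,3$. Their optimum is the Epanechnikov kernel
$M_0=\frac34(1-u^2)_+$. Indeed, $\mu(M_0)=1/10$, so
$\langle M_0,L\rangle+15\mu(M_0)\mu(L)=0$ for all $L\in L^2[-1,1]$ with $\int L=0$.
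The coefficient of $u^2K_0''$ is non-zero because $M_0$ is not $C^1$ on $\mathbb R$.
Let $K$ be the $C^2$ density proportional to
$$K_0(u)\Big(1+\alpha\sum_{l\ge1}\frac{\cos(t_lu)}{l^2t_l^2}\Big).$$
As $\alpha\to0$, it tends to $K_0$ in $C^2$. Fix $\alpha\in(0,1)$ so small that
$K,uK',u^2K''$ are independent and their optimum $M$ has a non-zero coefficient on
$u^2K''$. Then, with $\psi(u)=u^2K_0(u)$,
$$M(u)=N(u)+2\theta\,\psi(u)\sum_{l\ge1}l^{-2}\cos(t_lu),$$
where $\theta\ne0$ and $N$ is Lipschitz with compact support. Since
$|t_m\pm t_l|\ge t_m/2$ for $l\ne m$, we obtain
\begin{equation}\label{eq:peak}
\F M(t_m)=\theta m^{-2}\int\psi+O(1/n).
\end{equation}

\emph{The other bandwidths.} As $\tau\to0$, the first two divided differences of
$K,K_{1-\tau},K_{1-2\tau}$ converge uniformly to $-K-uK'$ and
$K+2uK'+u^2K''/2$. Hence the optimum of $K,K_{1-\tau},K_{1-2\tau}$ converges
uniformly to $M$. Choose $\tau_n\in(0,1/(2n))$ so that this optimum $M^{(n)}$
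satisfies $\int|M^{(n)}-M|\le1/n$, and set $h_2=(1-\tau_n)h_1$ and
$h_3=(1-2\tau_n)h_1$. By the choice of $\hat\gamma$,
$$\lambda^\top\widehat\Sigma\lambda
=(nh_1)^{-1}Q(\lambda_1K+\lambda_2K_{1-\tau_n}+\lambda_3K_{1-2\tau_n}).$$
So $\widehat\Sigma$ is positive definite, and $\hat f_{AV}$ is the estimator with
kernel $M^{(n)}$ and bandwidth $h_1$.

To see that $\Sigma$ is invertible, let $\lambda\ne0$ and let $h$ be the largest
$h_i$ with $\lambda_i\ne0$. The function $\sum_i\lambda_i\hat f_{h_i}$ vanishes to
the right of $x_0=\max_jX_j+h$, and is equivalent to a non-zero multiple of
$(x_0-x)^3$ as $x\uparrow x_0$. It is not $C^\infty$, hence not a multiple of $f$,
and $\lambda^\top\Sigma\lambda>0$.

\emph{The errors.} We have
$$\F(\hat f_{AV}-f)(s)=\varphi_n(s)\,\F M^{(n)}(t_m)-\F f(s)
=\varphi_n(s)\,\F M(t_m)+O(1/n),$$
with $|\varphi_n(s)|\ge1/2$. Since $h_1\le1$, the function $\hat f_{AV}-f$ is almost
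surely supported in a fixed bounded interval. By \eqref{eq:peak} and the
Cauchy--Schwarz inequality, there is a constant $\kappa>0$ such that
$\ISE(\hat f_{AV})\ge\kappa(\log n)^{-4}$ almost surely for all large $n$. On the
other hand, $\ISE(\hat f^*)\le\Sigma_{11}=O_p(n^{-4/5})$ by
Proposition~\ref{prop:expansion}.
\end{proof}

This example meets every assumption of Theorem~3.1 in \cite{CLR20} as literally
stated. Its kernel and bandwidths are artificial, so it is no objection to the
method in practice. It does show that a condition beyond invertibility for each $n$
is unavoidable, and that the smoothness required in
Proposition~\ref{prop:merge}(ii) cannot in general be lowered to $C^{p-1}$.

\end{document}
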